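\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\smallskip\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Random Matrix Theory of a Sparse Network of Class D Andreev Quantum Dots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random-matrix universality at the Fermi energy is proved for networks of chaotic Andreev quantum dots with neither time-reversal nor spin-rotation symmetry (class D). The dots have independent Haar orthogonal scattering matrices and are joined by ideal single-channel bonds. The graphs are deterministic. They need only be 3-edge-connected, have bounded degree, and obey a uniform isoperimetric inequality of dimension greater than two; the cubic lattice is an example. As the network grows, the levels nearest to zero converge to a free Fermi gas on a half-line, with a boundary condition fixed by the parity of the number of zero modes. At randomly sampled points, the wave functions become independent Gaussians times a common envelope. No small parameter is needed. The proof uses an exact identity in law between wave intensities and the occupation measure of a random walk in a Dirichlet environment.
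\end{abstract}
\maketitle

The energy levels of a disordered metal, or of a classically chaotic system, are expected to be distributed like the eigenvalues of a large random matrix with the same symmetries \cite{bgs}. The proofs we know of in the literature need a mean-field ingredient. Either each site is coupled to a growing number of others, as for Wigner and band matrices \cite{band}, or the degree is bounded but the graph is itself chosen at random \cite{rrg}. Recent work on a fixed lattice treats quantum diffusion at weak disorder \cite{anderson}. For prescribed quantum graphs, the conditions for universal level statistics have been understood by heuristic methods \cite{graphs}.

Altland and Zirnbauer \cite{az96} found that a chaotic dot touching a superconductor lies outside the Wigner-Dyson classes. Its levels near the Fermi energy behave like free fermions next to a hard wall. They predicted that this ergodic limit is independent of microscopic detail, and semiclassical evidence was later given for Andreev graphs \cite{gsoz}. In this letter such a universality statement is proved for spatially extended networks of bounded degree. We take dots in which spin rotation is broken along with time reversal (class D \cite{az97}), so that the scattering matrices at the Fermi energy are real orthogonal \cite{classD}. The spin-invariant class C of Ref.~\cite{az96} is not covered. Its level distribution appears nevertheless, as the limit for networks with an odd number of zero modes.

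The network is a finite graph $\Gamma$ with vertex set $V$, with no loops but possibly with multiple bonds. Each bond carries one channel in each direction. Let $E$ be the set of channels and $N=|E|$. Channel $e$ runs from $e_-$ to $e_+$, and $\bar e$ is its reverse. For a wave $\psi\in\R^E$ and a vertex $x$ of degree $n_x$, let $\psi_x^{\rm in},\psi_x^{\rm out}\in\R^{n_x}$ be the amplitudes entering and leaving $x$. The evolution operator $U\in{\rm O}(N)$ is
\[
(U\psi)_x^{\rm out}=O_x\psi_x^{\rm in},
\]
with independent Haar matrices $O_x\in{\rm O}(n_x)$. Writing $\partial S$ for the bonds that leave $S\subset V$, we assume that for some $\Delta<\infty$, $c>0$ and $d>2$,
\begin{equation}
n_x\le\Delta,\qquad |\partial S|\ge\max\{3,\;c|S|^{1-1/d}\}\quad\text{whenever }0<|S|\le|V|/2 .
\label{iso}
\end{equation}
This holds for lattice cubes and tori of any dimension $d\ge3$ \cite{bl}, and for every family of 3-edge-connected expanders of bounded degree.

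Let $\nu\in\{0,1\}$ be the parity of $\dim\ker(1-U)$. Since $N$ is even, $\det U=(-1)^\nu$, and each parity has probability $1/2$ \cite{so}. Choose, measurably in $U$, a real orthonormal basis $w_1,\dots,w_N$ that makes $U$ block diagonal. The blocks are plane rotations through angles $0\le\varepsilon_1\le\varepsilon_2\le\dots\le\pi$, in this order. If $\nu=1$ they are preceded by a block $1$ and followed by a block $-1$. The $\varepsilon_k$ are the quasiparticle levels.

The mechanism behind universality is the following. A chaotic dot sends a given incoming wave in a uniformly random direction. For real waves this stays true even when the incoming wave is the result of earlier passages through the same dot. The intensity therefore moves like a classical random walk, which forgets its starting point long before the Heisenberg time. Consequently all normalized superpositions of low-lying states have the same distribution of amplitudes, and this forces the wave functions to be Gaussian. Reversing the sign of a single channel then generates enough symmetry to determine the levels.

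To define the walk, take independent uniform unit vectors $u_x\in\R^{n_x}$, indexed by the channels leaving $x$, and put $\omega_e=u_{e_-}(e)^2$. From $x$ the walk leaves along $e$ with probability $\omega_e$. This is the random walk in a Dirichlet environment with all weights $1/2$ \cite{sabot}. Let $P$ be its transition matrix on $V$ and $(Q_x)$ its stationary measure of total mass $N$, and put $Q_e=Q_{e_-}\omega_e$. We write $\av$ for a uniform average over vertices or channels, so that $\av_eQ_e=1$. With $g$ a standard normal variable, set
\begin{equation}
\log\kappa_N=\E\log g^2-\av_e\E\log Q_e,\qquad \delta_N=\frac{2\pi}{\kappa_NN}.
\label{kappa}
\end{equation}

\stmt{Theorem} {\it Let $\Gamma$ run through graphs satisfying (\ref{iso}) with fixed $\Delta,c,d$, and let $N\to\infty$. Then $\kappa_N$ stays between two positive constants, and the following hold.

(a) Given $\nu$, the sequence $(\varepsilon_k/\delta_N)_{k\ge1}$ converges in law to the ordered points of the determinantal process on $(0,\infty)$ with kernel
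\begin{equation}
\frac{\sin\pi(x-y)}{\pi(x-y)}+(-1)^\nu\,\frac{\sin\pi(x+y)}{\pi(x+y)} .
\label{kernel}
\end{equation}
Its mean density converges vaguely to $1+(-1)^\nu\sin(2\pi x)/2\pi x$.

(b) Let $e_1,e_2,\dots$ be uniform channels, independent of each other and of $U$. Every subsequence has a further subsequence along which, jointly with $\nu$ and the levels,
\[
\big(\sqrt N\,w_j(e_i)\big)_{i,j\ge1}\longrightarrow(a_i\,g_{ij})_{i,j\ge1}\quad\text{in law}.
\]
The $g_{ij}$ are i.i.d.\ standard normal and the $a_i>0$ are i.i.d.\ with $\E a_i^2=1$. The two families are independent of each other and of $\nu$ and the levels.}
\medskip

For $\nu=1$, (\ref{kernel}) is the hard-wall Fermi gas of Ref.~\cite{az96}, and the mean density is Eq.~(4) of that paper.

Below, constants $C$ depend only on $\Delta,c,d$ and on any parameters displayed. For quantities with a free vertex or channel index, the terms ``tight'', ``in probability'' and ``uniformly integrable'' refer to the disorder together with a uniform choice of the index. Note that $3|V|\le N\le\Delta|V|$.

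We start with a single dot, and let the rest of the network be an arbitrary contraction.

\stmt{Lemma 1} {\it Let $f:\R^n\to\R^n$ have Lipschitz constant $k<1$. Let $O$ be Haar in ${\rm O}(n)$ and $u$ uniform on the unit sphere. The unique solutions of $\varphi=Of(\varphi)$ and of $\varphi=|f(\varphi)|\,u$ have the same law.}

\pf If $f(0)=0$, both vanish. Otherwise, for each unit vector $u$ there is a unique $m(u)>0$ with $m=|f(mu)|$. Put $w(u)=f(mu)/m$. For unit vectors,
\[
|mu-m'u'|^2=(m-m')^2+mm'|u-u'|^2 .
\]
Using this on both sides of the Lipschitz inequality gives $|w(u)-w(u')|\le k|u-u'|$. Both solutions have the form $m(u)u$, and for the first one $u$ is the unique fixed point of $Ow$. We must show that this fixed point is uniform. For $n=1$ the map $w$ is constant and the claim is clear.

For $n\ge2$ we change variables as in the Kac-Rice formula \cite{kacrice}. Fix a unit vector $\mathbf n$, with stabilizer ${\rm O}(n-1)$. Choose smooth orthogonal frames with $R(u)\mathbf n=u$ and $R'(w)\mathbf n=w$. The first is defined off one point of the sphere. The second is defined near the range of $w$, which is compact and has diameter less than $2$. The map
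\[
(u,h)\mapsto O=R(u)\,h\,R'(w(u))^{\sf T},\qquad h\in{\rm O}(n-1),
\]
is locally Lipschitz. It is injective and covers ${\rm O}(n)$ up to a null set, because $u$ is the fixed point of $Ow$. Almost everywhere,
\[
R^{\sf T}(dO)R'h^{\sf T}=R^{\sf T}dR+(dh)h^{\sf T}-h(R'^{\sf T}dR')h^{\sf T}.
\]
This antisymmetric matrix sends $\mathbf n$ to $(1-hM)R^{\sf T}du$, where $M=R'^{\sf T}(Dw)R$ acts on $\mathbf n^\perp$ and $\|M\|\le k$. Its block on $\mathbf n^\perp$ is $(dh)h^{\sf T}$ plus terms linear in $du$. By the area formula, Haar measure is therefore proportional to $|\det(1-hM(u))|\,du\,dh$.

The determinant is positive, since $k<1$. Expand it in principal minors of $hM$, and multiply $h$ on the left by a diagonal matrix of random signs. Only the empty minor survives the average. The mean of the determinant over $h$ is thus $1$, and $u$ is uniform.\done

\stmt{Lemma 2} {\it Let $Z=\diag(z_e)$ with $0\le z_e<1$, and let $\sigma\in\R^E$. Put $\psi=(1-ZU)^{-1}\sigma$ and $\varphi=U\psi$. Then $(\psi,\varphi)$ has the same law as the unique solution of}
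\begin{equation}
\psi=\sigma+Z\varphi,\qquad \varphi_x^{\rm out}=|\psi_x^{\rm in}|\,u_x\quad(x\in V).
\label{chaos}
\end{equation}

\pf Replace the maps $O_x$ by the maps $|\cdot|\,u_x$ one vertex at a time. All these maps are 1-Lipschitz, so each intermediate system has a unique solution. Condition on the maps at the vertices other than $x$. The rest of the solution is then a function of $\varphi_x^{\rm out}$; in particular $\psi_x^{\rm in}=f(\varphi_x^{\rm out})$. With $z=\max z_e$, the differences produced by two values of $\varphi_x^{\rm out}$ satisfy
\[
|\delta\psi_x^{\rm in}|^2+\sum_{y\ne x}|\delta\psi_y^{\rm in}|^2\le z^2|\delta\varphi_x^{\rm out}|^2+z^2\sum_{y\ne x}|\delta\psi_y^{\rm in}|^2 .
\]
Hence $f$ is $z$-Lipschitz and Lemma 1 applies.\done

For circuits without feedback, the relation between Haar scatterers and Dirichlet walks is noted in Ref.~\cite{bhl}. In class C, certain averages are known to reduce to classical walks \cite{bcc}. Lemma 2 allows feedback and gives the whole law of the wave. In the system (\ref{chaos}), with $m_x=|\psi_x^{\rm in}|^2$,
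\begin{equation}
\psi_e^2=z_e^2\,\omega_e\,m_{e_-}+j_e,\qquad j_e=2\sigma_e\psi_e-\sigma_e^2 .
\label{intensity}
\end{equation}
Call $e$ {\it cut} if $z_e=0$. If $\sigma$ is supported on cut channels, then $j_e=\sigma_e^2$. In that case $\psi_e^2$ is the mean number of crossings of $e$ by a walk that starts with the weights $\sigma^2$ and survives each later crossing of a channel $f$ with probability $z_f^2$.

This description of the intensities extends by continuity to $0\le z_e\le1$, as long as some channel is cut. Indeed, the walk is then killed almost surely, and $1-ZU$ is almost surely invertible. To see the latter, note that $\det(1-ZU)$ is analytic on each component of $\prod_x{\rm O}(n_x)$. Each component contains signed permutations that follow an Euler tour of $E$, and for these $ZU$ is nilpotent.

We record two algebraic facts about $T=ZU$ and $F=(1+T)(1-T)^{-1}$. The first is
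\begin{equation}
\tfrac12(F+F^{\sf T})=(1-T)^{-1}(1-Z^2)(1-T^{\sf T})^{-1}.
\label{ward}
\end{equation}
For the second, let $\Lambda\subset E$. Define the return matrix $S$ on $\R^\Lambda$ by $S\sigma=(T\psi)|_\Lambda$, where $\psi$ is the wave that $\sigma$ generates when $\Lambda$ is cut. The Schur complement formula gives
\begin{equation}
F_{\Lambda\Lambda}=(1+S)(1-S)^{-1}.
\label{schur}
\end{equation}
Reversing the sign of row $e\in\Lambda$ of $U$ preserves the law of $U$ and reverses the sign of row $e$ of $S$. We call this a {\it flip} of $e$. For $\Lambda=\{e\}$, $S$ is a number $r$ with a symmetric law, and the flip sends $F_{ee}$ to $1/F_{ee}$ \cite{weyl}. By (\ref{intensity}), $r^2$ is distributed as the probability that the walk survives to cross $e$ again. One consequence is $\E\tr U^{2n}=\E\tr P^n$ for $n\ge1$. This is an exact version of the sum over doubly traversed orbits in Ref.~\cite{az96}, with the positive sign of class D.

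Next we need estimates for the classical walk. They use Sabot's time-reversal lemma (Ref.~\cite{sabot}, Lemma 1). It says that on a finite strongly connected directed graph whose weights have zero divergence, the time reversal of a Dirichlet environment is again Dirichlet, with the same weights. In our case, put $\check\omega_e=Q_e/Q_{e_+}$. The vectors $(\check\omega_e)_{e_+=x}$, $x\in V$, are then independent Dirichlet vectors with parameters $1/2$, and
\begin{equation}
Q_{e_+}/Q_{e_-}=\omega_e/\check\omega_e .
\label{reversal}
\end{equation}
As in Ref.~\cite{sabot}, we multiply this relation along a flow of finite energy. The flow is built by a variant of the argument of Ref.~\cite{bk}.

\stmt{Lemma 3} {\it Suppose that (\ref{iso}) holds with $3$ replaced by $k\in\{2,3\}$, and let $\tau>1/k$. Any two vertices are joined by a unit flow $\theta$ with $|\theta|\le\tau$ on each bond and $\sum\theta^2\le C(\tau)$.}

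\pf By Menger's theorem there is a unit flow with $|\theta|\le1/k$. Take the one of least energy among those with $|\theta|\le\tau$. Lagrange multipliers give a potential $f$ such that the flow on each bond is the drop of $f$, truncated to $[-\tau,\tau]$. The energy is at most the sum of flow times drop, hence at most $\max f-\min f$.

Order the vertices so that $f_1\ge f_2\ge\cdots$. Let $S_n$ consist of the first $n\le|V|/2$ of them, and put $B=|\partial S_n|$. The flows out of $S_n$ are nonnegative and sum to at most $1$. Fix $1<\alpha<k\tau$. At least $(1-1/\alpha)B$ of these bonds carry less than $\alpha/B<\tau$, and across them $f$ drops by less than $\alpha/B$. They end in at least $(1-1/\alpha)B/\Delta$ distinct vertices. Thus, for some $c'>0$,
\[
f_n-f_{n+j}\le C(\tau)\,n^{-1+1/d},\qquad j=\lceil c'n^{1-1/d}\rceil .
\]
Doubling $n$ therefore costs a drop of at most $C(\tau)n^{-1+2/d}$. This is summable over dyadic $n$, because $d>2$. So $\max f$ is within $C(\tau)$ of the median values of $f$. The same argument applies to $-f$.\done

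\stmt{Lemma 4} {\it Let $q=9/8$. For all $x,y$, the moments $\E(Q_y/Q_x)^q$, $\E Q_x^{q}$ and $\E Q_x^{-q}$ are at most $C$. For every $\eta>0$, $N^{-1-\eta}\sum_e(Q_e+Q_{\bar e})^{-1}\to0$ in probability.}

\pf Let $\ell_e$ and $\check\ell_e$ be $\log\omega_e$ and $\log\check\omega_e$ minus their means. At a single vertex, the logarithmic moment generating function is smooth where all arguments exceed $-1/2$. By independence between vertices,
\begin{equation}
\E e^{\beta\cdot\ell},\ \E e^{\beta\cdot\check\ell}\le e^{C(b,B)|\beta|^2}\qquad\text{if }-\tfrac12<-b\le\beta_e\le B\text{ for all }e .
\label{mgf}
\end{equation}
The difference $\E\log\omega_e-\E\log\check\omega_e$ is the increment along $e$ of a bounded function of the vertex, namely the digamma function at $n_x/2$. Regard a unit flow from $x$ to $y$ as a nonnegative function on channels. By (\ref{reversal}),
\[
Q_y/Q_x=\prod_e(\omega_e/\check\omega_e)^{\theta_e}\le Ce^{\theta\cdot\ell}e^{-\theta\cdot\check\ell}.
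\]
Take $\tau=3/8$ in Lemma 3 and use H\"older's inequality with exponents $9$ and $9/8$. Since $(9/8)^2(3/8)<1/2$, (\ref{mgf}) bounds $\E(Q_y/Q_x)^q$. The other two moments follow from $Q_x^{-1}\le\av_yQ_y/Q_x$ and $Q_x\le\Delta\av_yQ_x/Q_y$.

Now fix $0<p<1/2$ and $\tau>1/2$ with $2p\tau<1/2$. Deleting the bond of $e$ leaves a graph to which Lemma 3 applies with $k=2$ and constant $2c/3$. In it, let $\theta$ be $p$ times the sum of the unit flows from $e_-$ and from $e_+$ to $y$. Then
\[
Q_y^{2p}(Q_eQ_{\bar e})^{-p}=(\check\omega_e\check\omega_{\bar e})^{-p}\prod_f(\omega_f/\check\omega_f)^{\theta_f}.
\]
Each $\check\omega$ occurs with an exponent of at least $-\max(p,2p\tau)>-1/2$. H\"older's inequality, with an exponent close to $1$ on these factors, bounds the mean by $C(p)$. Also $1/\av_yQ_y^{2p}\le\av_yQ_y^{-2p}$ is tight. Hence $\av_e(Q_e+Q_{\bar e})^{-2p}$ is tight. To finish, use $\sum x_e\le(\sum x_e^{2p})^{1/2p}$ with $p$ close to $1/2$.\done

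In particular $\log Q_e$ is bounded in $L^2$, which proves the assertion about $\kappa_N$. We now show that the empirical distribution of $Q$ does not fluctuate.

\stmt{Lemma 5} {\it For every bounded continuous $f$, $\av_ef(Q_e)-\av_e\E f(Q_e)\to0$ in probability.}

\pf Call a family $(Y_e)$ quasi-local if, for every $\eta>0$, there are a radius $R$ independent of $N$ and variables $Y_e'$, depending only on $\omega$ within distance $R$ of $e$, with $\av_e\Prob(|Y_e-Y_e'|>\eta)<\eta$. By Chebyshev's inequality, the average of a bounded Lipschitz function of such a family concentrates at its mean. As $\log Q_e$ is tight, it suffices to show that it is quasi-local up to a common shift that tends to zero.

Consider first $\log\check\omega_e$. Let $m^k=\mathbf 1P^k$ be the counting measure evolved for $k$ steps. The variable $\check\omega_e^k=m^k_{e_-}\omega_e/m^{k+1}_{e_+}$ depends only on $\omega$ within distance $k+2$ of $e$. The numbers $A_k=\sum_x(Q_xm_x^k)^{1/2}$ lie in $[0,N]$, and
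\[
A_{k+1}-A_k=\tfrac12\sum_e\big(Q_{e_+}m^{k+1}_{e_+}\big)^{1/2}\Big(\sqrt{\check\omega_e}-\sqrt{\check\omega^k_e}\Big)^2 .
\]
Given $n$, there is a deterministic $k<n$ for which this has mean at most $N/n$. By Jensen's inequality $\sum_xQ_x^q(m_x^k)^{1-q}$ is nonincreasing in $k$, so its mean is at most $CN$. With Lemma 4, this makes $1/(Q_xm_x^k)$ tight, uniformly in $k$ and $N$. Thus $\check\omega_e-\check\omega_e^k\to0$ in probability as $n\to\infty$, uniformly in $N$. Since $\check\omega_e$ has one of finitely many beta laws, $\log\check\omega_e$ is quasi-local.

Next put $t_x=\log Q_x-\E\log Q_x$ and $\bar t=\av_xt_x$. By (\ref{reversal}), the increment of $t$ along $e$ is $\ell_e-\check\ell_e$. Let $L$ be the graph Laplacian, with eigenvalues $0=\beta_0<\beta_1\le\cdots$ and orthonormal eigenvectors $\chi_j$. Then
\[
2\beta_j\,\chi_j\cdot t=\sum_e\big(\chi_j(e_+)-\chi_j(e_-)\big)(\ell_e-\check\ell_e).
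\]
Both $\ell$ and $\check\ell$ are independent between vertices, so $\E(\chi_j\cdot t)^2\le C/\beta_j$ for $j\ge1$. Chung and Yau \cite{cy} proved that bounded degree and isoperimetric dimension $d>2$ imply $\beta_j\ge c'(j/|V|)^{2/d}$, with $c'>0$ depending only on $\Delta,c,d$. With $M=1-L/2\Delta$ we obtain
\[
\av_x\E\big((M^nt)_x-\bar t\,\big)^2\le C\int_0^1 y^{-2/d}\exp\big(-nc'y^{2/d}/\Delta\big)\,dy ,
\]
which tends to zero as $n\to\infty$. For fixed $n$, $(t-M^nt)_x$ is a bounded linear combination of nearby increments of $t$. Therefore $\log Q_e-\bar t$ is quasi-local.

Finally, $e^{-\bar t}=\av_e\exp(\log Q_e-\bar t\,)$. Truncating the summands at a level $B$ changes this by at most $B^{1-q}e^{-q\bar t}\av_eQ_e^q$, which is uniformly small in probability for large $B$. So $e^{-\bar t}$ concentrates. Since $\bar t$ is centered and bounded in $L^2$, it tends to zero in probability.\done

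We can now bound the density of states and show that the walk mixes before the Heisenberg time. From here on, $F=(1+zU)(1-zU)^{-1}$ and $G(x,y)=\sum_{n\ge0}z^{2n}P^n(x,y)$, with $0<z<1$. By (\ref{ward}), $F_{ee}>0$.

\stmt{Lemma 6} {\it For every $z$, $\av_e\E F_{ee}\le C+4/[N(1-z^2)]$. For $z=e^{-1/N}$, the variables $F_{ee}$ are uniformly integrable, and}
\begin{equation}
\av_{x,y}\E\,\big|N(1-z^2)G(x,y)-Q_y\big|\to0 .
\label{mixing}
\end{equation}

\pf Let $\gamma_e=1+z^2G(e_+,e_-)\omega_e$. This is the discounted mean number of crossings of $e$ by a walk that begins by crossing $e$. By (\ref{schur}), $F_{ee}\le4/(1-r^2)$, and $1/(1-r^2)$ has the law of $\gamma_e$. Let $\gamma_e^y$ be the undiscounted mean number of crossings when the walk is stopped on arriving at $y$. Then
\begin{equation}
\gamma_e\le\av_y\gamma_e^y+\av_yG(y,e_-)\,\omega_e .
\label{split}
\end{equation}

We claim that $\E(\gamma_e^y)^q\le C$. If $e_-=y$, then $\gamma_e^y=1$. Otherwise cut the channels leaving $y$, set $z_f=1$ on all others, and let $F^y$ and $r^y$ refer to this open network. Inject a uniform unit vector $\sigma$ into the cut channels. By (\ref{ward}), the mean of $\psi_e^2$ over $\sigma$ is $F^y_{ee}/n_y$. By (\ref{intensity}), $\psi_e^2$ is distributed as the mean number of crossings of $e$ during an excursion from $y$, which is $Q_e/Q_y$. Jensen's inequality and Lemma 4 give $\E(F^y_{ee})^q\le C$. Now $\gamma_e^y$ has the law of $1/(1-(r^y)^2)$, which is at most $F^y_{ee}$ when $r^y\ge0$. The symmetry of $r^y$ proves the claim. The last term of (\ref{split}) has average $1/[N(1-z^2)]$ over $e$, and the first assertion follows.

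Take $z=e^{-1/N}$. Then $G(y,y)=1+\sum_{e_-=y}(\gamma_e-1)$ is tight. For fixed $y$ put $h(x)=G(x,y)/G(y,y)\in[0,1]$. Away from $y$ we have $h=z^2Ph\le Ph$. By stationarity,
\[
\tfrac12\sum_eQ_e\big(h(e_+)-h(e_-)\big)^2=\sum_xQ_xh(x)(h-Ph)(x)\le Q_y .
\]
Let $h_0$ be a median of $h$. The co-area formula, (\ref{iso}) and the Cauchy-Schwarz inequality give
\[
\av_x|h(x)-h_0|\le CN^{1/d-1}\sum_e|h(e_+)-h(e_-)|\le CN^{1/d-1}\Big(Q_y\sum_e\frac1{Q_e+Q_{\bar e}}\Big)^{1/2}.
\]
This tends to zero in probability by Lemma 4, as $d>2$. By H\"older's inequality, $\bar h=N^{-1}\sum_xQ_xh(x)$ also satisfies $\bar h-h_0\to0$. Stationarity gives $1/\bar h=N(1-z^2)G(y,y)/Q_y$, which is tight. Hence
\[
N(1-z^2)G(x,y)/Q_y=h(x)/\bar h\to1\quad\text{in probability}.
\]
Since $Q_y$ is uniformly integrable, the negative part of the difference in (\ref{mixing}) tends to zero in mean. The difference sums to zero over $y$, so (\ref{mixing}) follows. Both terms in (\ref{split}) are now uniformly integrable, and therefore so is $F_{ee}$.\done

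These estimates imply that the distribution of amplitudes in a low-energy wave depends only on its norm. Define the 1-Lipschitz function $\Phi_N(t)=\av_e\E\cos(t\sqrt{Q_e})$.

\stmt{Lemma 7} {\it Fix real numbers $c_1,\dots,c_K$. Let $z=e^{-1/N}$ and $\psi=(1-zU)^{-1}\sum_ic_i\mathbf 1_{e_i}$, with the random channels $e_i$ of the theorem. Then $\av_e\exp(i\psi_e)-\Phi_N(|\psi|/\sqrt N)\to0$ in probability.}

\pf By Lemma 6 the diagonal entries of $(1-zU)^{-1}=(1+F)/2$ are tight. By (\ref{ward}), the mean square of a uniformly chosen entry is $\E\tr F/[N^2(1-z^2)]\le C$. So the $\psi_{e_i}$ are tight, and with them the source terms $j_e$, of which at most $K$ are nonzero.

By Lemma 2 we may work in the system (\ref{chaos}). There (\ref{intensity}) gives $m_y=\sum_ej_eG(e_+,y)$. By (\ref{mixing}), $\av_e|\psi_e^2-bQ_e|\to0$ in probability, for a tight random number $b$. Averaging over $e$ shows that we may take $b=|\psi|^2/N$. Hence $\av_e\cos\psi_e-\av_e\cos\sqrt{bQ_e}\to0$. By Lemma 5, $\av_e\cos(t\sqrt{Q_e})-\Phi_N(t)\to0$. This holds uniformly for bounded $t$, since both terms are 1-Lipschitz, and the real part is settled.

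Given $\omega$ and the signs of the $u_x$ on the source channels, the other $\psi_e$ have fixed moduli and independent symmetric signs. Thus $\av_e\sin\psi_e\to0$.\done

We turn to the proof of the theorem, and begin by extracting a limit. Put $\lambda_k=N\varepsilon_k$ and $v(e)=\sqrt N(w_j(e))_j$, padded with zeros. Given $U$, let $\mu_N$ be the law of $v(e)$ for uniform $e$, so that $\int v_jv_l\,d\mu_N=\delta_{jl}$ for $j,l\le N$. Write $F(s)$ for $F$ at $z=e^{-s/N}$, $0<s\le N$, and put $\rho_N(s)=\av_eF_{ee}(s)$. An eigenvalue $e^{i\lambda/N}$ of $U$, $|\lambda|\le\pi N$, gives an eigenvalue $f$ of $F(s)$ with
\begin{equation}
\frac{C^{-1}s}{s^2+\lambda^2}\le\frac{{\rm Re}\,f}{N}\le\frac{Cs}{s^2+\lambda^2},\qquad \frac{1+|f|}{N}\le\frac{C}{\sqrt{s^2+\lambda^2}} .
\label{eigen}
\end{equation}
Lemma 6 therefore gives, for $R\ge1$,
\begin{equation}
\E\,\#\{k:\lambda_k\le R\}\le CR,\qquad \E\sum_{\lambda_k>R}\lambda_k^{-2}\le C/R .
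\label{wegner}
\end{equation}
In particular $\sum_{k>n}\lambda_k^{-2}\to0$ in probability as $n\to\infty$, uniformly in $N$. The unpaired eigenvalue $-1$ is negligible in all such sums.

Levels cannot escape to infinity either. Flip a uniform channel $e$, and mark the new quantities by a prime. Then $F_{ee}F'_{ee}=1$, so one of the two factors is at least $1$. The flip has rank one, so $|\rho_N(R)-\rho_N'(R)|\le8/R$. Each of $U$ and $U'$ is independent of $e$. Markov's inequality in $e$ thus gives
\begin{equation}
\Prob\big(\rho_N(R)<\eta\big)\le2\eta+8/R\qquad(1\le R\le N).
\label{lower}
\end{equation}
On the event $\lambda_k>R^2$, (\ref{eigen}) and (\ref{wegner}) bound $\rho_N(R)$ by $Ck/R$ plus a term of mean at most $C/R$. Comparison with (\ref{lower}) shows that each $\lambda_k$ is tight.

Pass to a subsequence along which $\kappa_N\to\kappa$, the law of $Q_e$ converges to that of a variable $Q>0$, and $(\nu,(\lambda_k),\mu_N,(v(e_i))_i)$ converges in law. Denote the limit by $(\nu,(\lambda_k),\mu,(v^i)_i)$. Given $\nu$, $(\lambda_k)$ and $\mu$, the $v^i$ are independent with law $\mu$. Also $\Phi_N(t)\to\Phi(t)=\E\cos(t\sqrt Q)$. If $\lambda$ is the level of $w_j$, then $v_j(e)^2\le C(1+\lambda^2)F_{ee}(1)$ by (\ref{eigen}). The uniform integrability in Lemma 6 therefore shows that $\int v_jv_l\,d\mu=\delta_{jl}$ almost surely.

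In the basis $(w_j)$ we have $U=e^{-H/N}$, apart from a possible last block $-1$. Here $H$ is antisymmetric and block diagonal, with eigenvalues $\pm i\lambda_k$ and one further zero if $\nu=1$. We keep the name $H$ for the limiting operator on $\ell^2$. Jointly with the variables above, and for finitely many $s>0$,
\begin{equation}
F_{e_ie_j}(s)\to\mathcal F_{ij}(s)=2\,v^i\cdot(s+H)^{-1}v^j,\qquad \rho_N(s)\to\rho(s)=2\tr\frac{s}{s^2-H^2},
\label{limit}
\end{equation}
where the sums over blocks converge in probability. For finitely many blocks this is clear. Given $U$, the blocks with $k>n$ contribute to $F_{e_ie_j}$ a term of mean square at most $C\sum_{k>n}\lambda_k^{-2}$ if $i\ne j$. If $i=j$, they contribute a nonnegative term of mean at most $Cs\sum_{k>n}\lambda_k^{-2}$. The same bounds hold in the limit, which proves (\ref{limit}).

The next task is to identify $\mu$. For $\xi\in\ell^2$, the function $v\cdot\xi$ is defined in $L^2(\mu)$, and $\hat\mu(\xi)=\int e^{iv\cdot\xi}d\mu$ is 1-Lipschitz in $\xi$. The same is true of $\mu_N$. The wave in Lemma 7 can be written as $\psi_e=v(e)\cdot\xi_N$, with $|\xi_N|=|\psi|/\sqrt N$. By the tail estimate just used, $\xi_N$ converges in law in $\ell^2$, jointly with the other variables, to
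\[
\xi=\sum_ic_i(1+H)^{-1}v^i .
\]
Lemma 7 gives $\hat\mu(\xi)=\Phi(|\xi|)$ almost surely, for all $K$ and all rational $c_i$. Given $H$ and $\mu$, the vectors $(1+H)^{-1}v^i$ are i.i.d.\ in $\ell^2$ with the injective covariance $(1-H^2)^{-1}$. Their span is therefore almost surely dense. Hence $\hat\mu(\xi)=\Phi(|\xi|)$ for {\it every} $\xi\in\ell^2$.

So $\mu$ is deterministic and rotation invariant. By Schoenberg's theorem \cite{schoenberg}, a rotation-invariant infinite sequence is an i.i.d.\ standard normal sequence times an independent scalar $a\ge0$. Thus $v^i=a_ig^i$, where $g^i=(g_{ij})_j$, and the $a_i$, the $g^i$ and $(\nu,H)$ are independent. Moreover $a^2g^2$ has the law of $Q$, so $a>0$, and $\E a^2=1$ by the second moments of $\mu$. This proves (b). Since $\log Q_e$ is bounded in $L^2$, (\ref{kappa}) also gives
\begin{equation}
\E\log(\kappa a^2)=0 .
\label{center}
\end{equation}

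It remains to find the levels. Restrict the indices to $i,j\le K$ and write
\[
\mathcal F(s)=D\hat F(s)D,\qquad D=\diag(\sqrt\kappa\,a_i),\qquad \hat F_{ij}(s)=\frac2\kappa\,g^i\cdot(s+H)^{-1}g^j .
\]
For a matrix $A$ with $A_{11}>0$, let $A^\sharp$ be its pivot at the first index. This is the matrix whose graph is obtained from $\{(x,y):y=Ax\}$ by exchanging $x_1$ and $y_1$. The pivot is continuous, $D^\sharp$ is $D$ with its first entry inverted, and $(DAD)^\sharp=D^\sharp A^\sharp D^\sharp$. If $A=(1+S)(1-S)^{-1}$, pivoting amounts to reversing the sign of the first row of $S$. The channels $e_1,\dots,e_K$ are distinct with probability tending to one, and $\mathcal F_{11}(s)>0$. So (\ref{schur}) and the flip of $e_1$ show that $\mathcal F(\cdot)$ and $\mathcal F(\cdot)^\sharp$ have the same finite-dimensional distributions.

To remove the envelope $D$, let $s=R\to\infty$. Given $H$, the matrix $\hat F(R)$ has mean $\rho(R)/\kappa$ times the identity, and its entries have variance at most $C\rho(R)/R$. By Lemma 6 and (\ref{lower}), $\log\rho(R)$ is tight as $R\to\infty$. Let $X$ be any limit in law of $\log(\rho(R)/\kappa)$. It is independent of the variables $Y_i=\log(\kappa a_i^2)$. Pivot invariance for all $K$ gives
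\[
(X+Y_1,\;X+Y_2,\;X+Y_3,\dots)\overset{\rm law}=(-X-Y_1,\;X+Y_2,\;X+Y_3,\dots).
\]
By (\ref{center}) and the law of large numbers, $X$ is determined by the coordinates after the first. Given $X$, the variable $X+Y_1$ is thus symmetric and has mean $X$, so $X=0$.

It follows that $\mathcal F(R)\to D^2$ and $\mathcal F(R)^\sharp\to(D^\sharp)^2$ in probability. The pairs $(D,\mathcal F(s))$ and $(D^\sharp,\mathcal F(s)^\sharp)$ then have the same law. Hence so do $\hat F(s)$ and $\hat F(s)^\sharp$.

The symmetric part of $\hat F(s)$ is nonnegative, so we may define
\[
\hat S(s)=1-2\big(1+\hat F(s)\big)^{-1}.
\]
We have just shown that its law is invariant under left multiplication by the reflection in the first coordinate. The law is also invariant under conjugation by ${\rm O}(K)$, because the $g^i$ are i.i.d.\ Gaussian. It is therefore invariant under left multiplication by every reflection, and so by all of ${\rm O}(K)$.

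Now let $s\to0$, with $K\ge2$ even. Let $n_0=\dim\ker H$, which is finite and congruent to $\nu$ modulo $2$. The zero modes contribute $B/s$ to $\hat F(s)$, where $B\ge0$ has rank $\min(n_0,K)$. The other modes converge in probability to an antisymmetric matrix. Let $A$ be the compression of that matrix to $\ker B$. By the Schur complement formula, $\hat S(s)$ converges to the matrix $\hat S_0$ that equals $1$ on the range of $B$ and $(A-1)(A+1)^{-1}$ on $\ker B$.

This matrix is orthogonal and has a left-invariant law. So {\it $\hat S_0$ is Haar distributed in ${\rm O}(K)$.} For Haar measure the eigenvalue $1$ almost surely has multiplicity at most one. Hence $n_0=\nu$, all $\lambda_k$ are positive, and $\nu$ is the multiplicity of the eigenvalue $1$ of $\hat S_0$.

Finally let $K\to\infty$, and read off the levels from the growing matrix, as in Ref.~\cite{bo}. In an orthonormal basis of $\ker B$,
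\[
A=(2/\kappa)\,\Xi^{\sf T}H^{-1}\Xi ,
\]
where $H$ is restricted to its nonzero blocks and, given $H$, $\Xi$ is a standard Gaussian matrix with $K-\nu$ columns. On the first $n$ blocks, $\Xi\Xi^{\sf T}/K\to1$. The remaining blocks contribute to $\Xi^{\sf T}H^{-1}\Xi/K$ a matrix whose squared Hilbert-Schmidt norm has conditional mean at most $2\sum_{k>n}\lambda_k^{-2}$. By Weyl's inequality, the $k$th largest eigenvalue of $iA/K$ tends in probability to $2/(\kappa\lambda_k)$.

That eigenvalue equals $K^{-1}\cot(\vartheta_k/2)$, where $\vartheta_k$ is the $k$th positive eigenphase of $\hat S_0$. Therefore
\[
K\vartheta_k/2\pi\to\kappa\lambda_k/2\pi\qquad\text{in probability}.
\]
For Haar measure on ${\rm O}(K)$ with $K$ even, it is classical \cite{ks} that, given the multiplicity $\nu$ of the eigenvalue $1$, the points $K\vartheta_k/2\pi$ converge to the determinantal process (\ref{kernel}). On the other hand, $\kappa\lambda_k/2\pi$ is the limit of $\varepsilon_k/\delta_N$. The result does not depend on the subsequence, so the convergence in law in (a) is proved. By (\ref{eigen}), the number of levels $\lambda_k\le R$ at finite $N$ is at most $C(1+R^2)\rho_N(1)$. This is uniformly integrable by Lemma 6, so the mean density converges as well. The proof of the theorem is complete.\done

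In conclusion, for class D networks that satisfy (\ref{iso}), the geometry enters the limiting zero-energy level statistics only through the parity $\nu$ and the number $\kappa_N$. By (\ref{center}) and Jensen's inequality, $\liminf\kappa_N\ge1$, so the coarse-grained density of states near zero is at least the Weyl value. The argument relies on the Jacobian in Lemma 1 being the first power of a positive determinant. For complex or quaternionic amplitudes it is a higher power, and the same average no longer gives one. We have not treated class C, energies far from zero, tunnel barriers or the two-dimensional lattice, and we do not claim that (\ref{iso}) is necessary.

\begin{thebibliography}{99}
\bibitem{so} One may instead fix each $\det O_x$, for example by taking $O_x$ Haar in ${\rm SO}(n_x)$. Conjugating $U$ by a sign change on one channel reverses the determinants at both of its ends. Since $\Gamma$ is connected, the law of the spectrum depends on the determinants only through $\nu$, and part (a) of the theorem applies.
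\end{thebibliography}

\end{document}
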